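\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm,bottom=3cm,width=16cm]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\QI}{\mathbb{Q}(\mathrm{i})}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\ee}{\mathbf{e}}

\title{Border strips, Bethe wave functions,\\ and the complexity of hard-core random walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transition amplitudes of hard-core particles on a line are determinants for the XX chain and for the totally asymmetric exclusion process. Determinantal formulas have also been proposed for particles that hop over several distances. We classify the complexity of these amplitudes for translation-invariant models on $\Z$ with finite-range hopping, density interactions at the hopping distances, and Gaussian rational couplings. The model is fixed, and the initial and final positions are given in unary. Computing a prescribed number of digits takes polynomial time if there is one hopping distance and the particles either hop in one direction only or interact only through their hard core. In every other case it is \#P-hard. The hard cases include the Heisenberg chain and the symmetric and partially asymmetric simple exclusion processes, although these are solved by the Bethe ansatz. With two or more hopping distances, hardness holds even when the particles start on consecutive sites. We also prove that counting border strip tableaux of straight shape, with given numbers of strips of two fixed sizes added in any order, is \#P-complete. All results concern exact or exponentially accurate values.
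\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

Random walkers on a line are called vicious if they may not share a site \cite{Fisher}. When they take unit steps they cannot pass each other, and their transition amplitudes are determinants \cite{KM}. Bogoliubov \cite{Bog} identified the generating functions of such walks with correlation functions of the XX chain, which can therefore be written as unitary matrix integrals over Schur polynomials.

Many spin chains of interest allow longer jumps. P\'erez-Garc\'ia and Tierz \cite{PGT} stated the same determinantal formula for general translation-invariant hopping. Vleeshouwers and Gritsev \cite{VG} built on it to expand the correlation functions of long-range random walks (LRRW) of hard-core bosons in terms of border strips. They also observed that the hamiltonian adds and removes border strips without signs, whereas the matrix integral attaches a sign to each strip according to its height.

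This difference changes the answer. Let $a_k$ be the amplitude of a jump by $k$, with $a_k=0$ for $|k|>2$, and move two particles from $\{-1,0\}$ to $\{0,2\}$. There are two walks with two steps, and in one of them a particle jumps over the other. The amplitude of hard-core bosons at time $\tau$ is $a_1a_2\tau^2+O(\tau^3)$. In the determinant the two walks cancel, leaving $O(\tau^3)$. The formula of \cite{PGT,VG} thus describes fermions, and the problem of computing the bosonic correlation functions remains. We ask whether any efficiently computable formula can solve it.

The same question arises for unit steps in the presence of an interaction. For the totally asymmetric simple exclusion process (TASEP), Sch\"utz \cite{Sch} found a determinant. For $N$ particles that hop both ways, Tracy and Widom \cite{TW} obtained a sum of $N!$ contour integrals from the Bethe ansatz. Integrability does not say whether such a sum can be evaluated efficiently.

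A standard way to rule out efficient formulas is to prove \#P-hardness, that is, to show that the quantity is at least as hard as the permanent \cite{Val}. A polynomial-time algorithm would then imply $\mathrm{P}=\mathrm{NP}$. Earlier hardness and universality results for related systems take a graph or a circuit as input. This is so for multi-particle quantum walks \cite{CGW}, the XY interaction \cite{BC}, the six-vertex model \cite{CFX}, and exact circuit amplitudes \cite{LM}. Translation-invariant chains that run a program stored in their initial state are also known, but they are designed for that purpose and have a large local dimension \cite{NW}. In our setting the lattice and the couplings are fixed, and only the particle positions can carry an instance.

On the combinatorial side, symmetric group characters are \#P-hard \cite{Hep,IPP}. Those proofs use strips of unboundedly many sizes, and for a fixed set of sizes the characters are easy to compute. Some monomial symmetric polynomials, which are wave functions of free bosons, are hard in the algebraic sense \cite{CLS}. We know of no earlier hardness result for transition amplitudes of a uniform XY chain, XXZ chain, or exclusion process on the line.

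\subsection{Structure of the paper and main results}

Let $b_x^\dagger=\sigma_x^-$ create a hard-core boson at $x\in\Z$, and put $\hat n_x=b_x^\dagger b_x$. We study
\begin{equation}\label{ham}
H=\sum_{x\in\Z}\sum_{k\neq0}a_k\,b^\dagger_{x+k}b_x+\sum_{x\in\Z}\sum_{k\geq1}v_k\,\hat n_x\hat n_{x+k},
\qquad
F_{X;Y}(\tau)=\langle X|e^{\tau H}|Y\rangle ,
\end{equation}
where $X,Y\subset\Z$ are sets of $N$ sites. Throughout, the couplings are fixed elements of $\QI$, and only finitely many are non-zero. We do not require $H$ to be hermitian. We call $\ell\geq1$ a \emph{hopping distance} if $a_\ell\neq0$ or $a_{-\ell}\neq0$, and we assume that there is at least one. The finite-range LRRW models of \cite{VG} have $v_k=0$ and $a_{-k}=a_k^*$.

Fix a line segment in $\mathbb{C}$ with distinct endpoints in $\QI$, for example an interval of real or of imaginary times. The problem $\mathrm{Corr}(H)$ is to compute $F_{X;Y}(\tau)$ to within $2^{-b}$. The positions in $X,Y$ and the number $b$ are given in unary, and $\tau\in\QI$ lies on the segment. Hardness always refers to polynomial-time Turing reductions. Our main result is the following.

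\begin{theorem}\label{main}
Suppose that $v_k=0$ unless $k$ is a hopping distance. If there is exactly one hopping distance $\ell$ and $a_\ell\,a_{-\ell}\,v_\ell=0$, then $\mathrm{Corr}(H)$ is solvable in polynomial time. Otherwise it is \#P-hard.
\end{theorem}

With several hopping distances, the interaction is immaterial and the initial state can be a domain wall.

\begin{theorem}\label{wall}
If there are at least two hopping distances, then $\mathrm{Corr}(H)$ is \#P-hard for every choice of the $v_k$, even when $Y$ consists of consecutive sites.
\end{theorem}

The proof of Theorem \ref{wall} also gives a statement about Young diagrams.

\begin{theorem}\label{bst}
Fix integers $0<r<R$. Given a partition $\lambda$ and a number $d$ in unary, it is \#P-complete to count the ways of building $\lambda$ from the empty diagram by successively adding border strips of sizes $r$ and $R$, exactly $d$ of which have size $r$.
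\end{theorem}

This applies already to single cells and dominoes. If each strip is weighted by $(-1)^{\mathrm{ht}}$, the count becomes a binomial coefficient times a character, and the Jacobi--Trudi determinant computes it in polynomial time \cite[Sections 7.16--7.17]{Sta}.

For one hopping distance, the relevant object is the coordinate Bethe wave function. For $\nu_1>\dots>\nu_N\geq0$ it is
\begin{equation}\label{bethe}
\mathcal A_\nu(\xi)=\sum_{\pi\in S_N}\sgn(\pi)\prod_{i<j}\phi(\xi_{\pi(i)},\xi_{\pi(j)})\prod_{i}\xi_{\pi(i)}^{\nu_i},
\qquad \phi(\xi,\eta)=1+q\xi\eta-v\eta .
\end{equation}

\begin{theorem}\label{wave}
Fix non-zero $q,v\in\QI$. It is \#P-hard to evaluate $\mathcal A_\nu(\xi)$, given $\nu$ in unary and positive integers $\xi_1,\dots,\xi_N$ in binary.
\end{theorem}

The two hardness proofs for $\mathrm{Corr}(H)$ share one idea. After normalization, certain Taylor coefficients of $F_{X;Y}$ are rational functions of the final positions. Their values at physical positions therefore determine their values at negative or complex positions, where a counting problem can be encoded.

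Section \ref{secladder} carries this out for walks on a ladder, and Section \ref{secbethe} proves Theorem \ref{wave}. Section \ref{secapp} applies both results to correlation functions and proves Theorems \ref{main}--\ref{bst}. Appendix \ref{appmom} shows that $\mathrm{Corr}(H)$ is equivalent to computing $\langle X|H^m|Y\rangle$ exactly, and Appendix \ref{apptw} puts the Tracy--Widom formula in the form we need. Apart from that formula, we use the \#P-completeness of counting perfect matchings of a bipartite graph \cite{Val} and independent sets of a graph \cite{PB}.

\section{Walks on a ladder and zero-sum partitions}\label{secladder}

Consider two copies of $\Z$, the \emph{main lane} and the \emph{side lane}. In one step a particle either moves from $y$ to $y+1$ on its own lane, or \emph{merges} from site $y$ of the side lane to site $y$ of the main lane. The target site must be empty. For $d\geq1$ put
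\[
L=2d+5,\qquad k_e=2e+4\quad(1\leq e\leq d),\qquad f=\sum_e k_e=d(d+5),\qquad n=f+d .
\]
Let $\Omega$ be either $\{L,\dots,L+n-1\}$ or $\{L+1,\dots,L+n\}$, the choice being fixed once and for all. Given integers $g_1>\dots>g_f\geq1$, let $W(g)$ be the number of walks between the following configurations:
\begin{equation}\label{config}
\begin{array}{l|l|l}
 &\text{main lane}&\text{side lane}\\ \hline
\text{start}&\{-g_1,\dots,-g_f\}&\{0,2,\dots,2d-2\}\cup\Omega\\
\text{end}&\{L,\dots,L+n-1\}&\Omega
\end{array}
\end{equation}
Each walk has $d$ merges, and every other step raises the sum of the positions by one. All walks therefore have the same length $m=m(g)$. We will show that $W(g)$ is \#P-hard for $g$ given in unary. It is convenient to work with
\[
\mathcal R(g)=\frac{g_1!\cdots g_f!}{m!}\,W(g).
\]

\subsection{A rational function of the positions}

Let $U$ and $U'$ sum over the steps along the main and side lanes, and let $V=\sum_y b_y^\dagger b'_y$ sum over merges. Then $W(g)/m!$ is the matrix element of $e^{U+U'+V}$ between the configurations \eqref{config}. Expanding in powers of $V$ gives
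\begin{equation}\label{dyson}
\frac{W(g)}{m!}=\sum_{y_1,\dots,y_d=0}^{L+n-1}\ \int_{0<u_1<\dots<u_d<1}A\,A'\,du ,
\end{equation}
where
\[
A=\langle\mathrm{end}|\,e^{(1-u_d)U}b^\dagger_{y_d}e^{(u_d-u_{d-1})U}\cdots b^\dagger_{y_1}e^{u_1U}\,|\mathrm{start}\rangle
\]
is taken on the main lane. The factor $A'$ is the same expression on the side lane, with $U'$ and $b'_y$ in place of $U$ and $b_y^\dagger$. It is a polynomial in $u$ of degree at most $d(L+n)$ and does not depend on $g$. We need two further properties.
\begin{itemize}
\item[(a)] If $A'\neq0$, then the $j$th smallest of the $y_a$ is at least $2j-2$. Indeed, any $j$ particles of the side lane include one that starts at $2j-2$ or beyond, and no particle moves backwards.
\item[(b)] If $\{y_a\}=\{0,2,\dots,2d-2\}$, then $A'=1$, since the sum of the positions leaves no room for a step along the side lane.
\end{itemize}

To compute $A$, identify a configuration of the main lane with the wedge product of the basis vectors $\delta_y$ of its sites, in increasing order. Let $S\delta_y=\delta_{y+1}$, let $P_y$ project onto the sites greater than $y$, and put $\Sigma_y=1-2P_y$. Unit steps preserve the order of the particles, so $e^{uU}$ acts as $e^{uS}$ on each factor. The operator $b_y^\dagger$ applies $\Sigma_y$ to each factor and then appends $\wedge\,\delta_y$ on the right. Define
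\[
T_d=e^{(1-u_d)S},\qquad T_a=T_{a+1}\Sigma_{y_{a+1}}e^{(u_{a+1}-u_a)S},\qquad \psi(g)=T_1\Sigma_{y_1}e^{u_1S}\delta_{-g}.
\]
Then
\begin{equation}\label{adet}
A=\det\big[\psi(g_1),\dots,\psi(g_f),\,T_1\delta_{y_1},\dots,T_d\delta_{y_d}\big],
\end{equation}
where we keep only the components $L,\dots,L+n-1$ of each column. Expanding $\Sigma_{y_1},\Sigma_{y_2},\dots$ in turn gives
\[
\psi(g)=e^S\delta_{-g}-2\sum_aT_aP_{y_a}e^{u_aS}\delta_{-g}.
\]
Write $(g+1)_z=(g+1)\cdots(g+z)$. Since $T_a$ never lowers a position, on the retained components we have
\begin{equation}\label{slots}
g!\,\psi(g)=\sum_{z=L}^{L+n-1}\frac{\delta_z}{(g+1)_z}-2\sum_{a=1}^d\ \sum_{z=y_a+1}^{L+n-1}\frac{u_a^{g+z}}{(g+1)_z}\,T_a\delta_z .
\end{equation}

We call the index of a term in \eqref{slots} a \emph{slot}, writing $(0,z)$ in the first sum and $(a,z)$ in the second. The vector attached to a slot does not depend on $g$. Expanding \eqref{adet} in its first $f$ columns therefore gives a sum over \emph{injective} assignments $i\mapsto(a_i,z_i)$ of slots to $1,\dots,f$.

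For such an assignment put $I_a=\{i:a_i=a\}$, and write $g(I)=\sum_{i\in I}g_i$. The integrand depends on $u$ through $\prod_{a\geq1}u_a^{g(I_a)}$ times a polynomial that is independent of $g$. This polynomial has degree at most $(n+d)(L+n)$, because component $z'$ of $T_a\delta_z$ has degree at most $z'-z$. Moreover,
\[
\int_{0<u_1<\dots<u_d<1}\prod_a u_a^{s_a}\,du=\prod_{a=1}^d\frac1{s_1+\dots+s_a+a}.
\]
It follows that $\mathcal R(g)$ is a finite linear combination, with rational coefficients independent of $g$, of the terms
\begin{equation}\label{terms}
\prod_{i=1}^f\frac1{(g_i+1)_{z_i}}\ \prod_{a=1}^d\frac1{g(I_1\cup\dots\cup I_a)+c_a},
\qquad 1\leq c_1<\dots<c_d\leq c_*,
\end{equation}
where the $c_a$ are integers and $c_*=(n+d)(L+n)+d$. From now on $\mathcal R$ denotes this rational function.

\subsection{Continuation to negative positions}

Let $w_1,\dots,w_f$ be distinct non-zero integers of either sign. We determine the behaviour of $\mathcal R(Zw)$ as $Z\to\infty$.

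The first product in \eqref{terms} is of order $Z^{-\sum z_i}$. The second is constant if $w(I_a)=0$ for all $a\geq1$, and is $O(1/Z)$ otherwise. Injectivity and property (a) give
\begin{equation}\label{pauli}
\sum_i(L-z_i)\ \leq\ \sum_{a=1}^d\ \sum_{y_a<z<L}(L-z)\ \leq\ \sum_{e=1}^d\binom{k_e+1}{2}.
\end{equation}
The second inequality is strict unless $\{y_a\}=\{0,2,\dots,2d-2\}$. In that case the merge at $2d-2e$ has $k_e$ slots with $z<L$. There are then exactly $f$ such slots, and the first inequality is strict unless all of them are used. Hence
\[
\sum_i z_i\geq E:=fL-\sum_e\binom{k_e+1}2 ,
\]
with equality only in this situation.

Consider the terms with equality, for a fixed order of the merges. Here $A'=1$ by (b). List the $f$ slots by increasing $e$ and then by increasing $z$, so that an assignment becomes a permutation $\sigma$. Each group of slots has even size and can be moved past other columns without a sign. The determinant of the vectors that occur is therefore $\sgn(\sigma)\,\mathcal D(u)$, with
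\[
\mathcal D(u)=\det\big[T_1\delta_{y_1},\dots,T_1\delta_{L-1},\ \dots,\ T_d\delta_{y_d},\dots,T_d\delta_{L-1}\big].
\]

We claim that $\mathcal D(u)>0$. Consider the operator that applies $\Sigma_y$ to each factor and then appends $\delta_y\wedge\dots\wedge\delta_{L-1}$. It kills a configuration unless the sites $y,\dots,L-1$ are empty. If they are empty and $p$ particles lie beyond them, it fills them with sign $(-1)^p(-1)^{p(L-y)}$. This sign is $+1$, since $L-y$ is odd. Thus $\mathcal D(u)$ is a sum with positive weights over histories that start from the empty lane, insert a block on $y_a,\dots,L-1$ at each time $u_a$, and end on $L,\dots,L+n-1$. One such history moves every block to its final place before the next is inserted. This proves the claim.

It remains to sum $\sgn(\sigma)\prod_iw_i^{-z_i}$ over the assignments in which every group has sum zero. Within a group of size $k$, the exponents $L-1-z$ are $k-1,\dots,0$. The sum over that group is therefore a Vandermonde determinant $\Delta(w_I)=\prod_{i<j\text{ in }I}(w_i-w_j)$. Define
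\begin{equation}\label{kdef}
K(w)=\sum_{\substack{I_1\sqcup\dots\sqcup I_d=\{1,\dots,f\}\\ |I_e|=k_e,\ w(I_e)=0}}\sgn(I_1,\dots,I_d)\prod_{e=1}^d\Delta(w_{I_e}),
\end{equation}
where the sign is that of the concatenated list. A summand is unchanged if a group is listed in another order, provided the same order is used in the sign and in $\Delta$. Also, $K$ is antisymmetric in the $w_i$. We have shown that
\begin{equation}\label{limit}
\boxed{\ \lim_{Z\to\infty}Z^E\,\mathcal R(Zw)=C_d\,K(w)\prod_iw_i^{1-L},\qquad C_d\neq0 .\ }
\end{equation}
Here $C_d$ is $(-2)^f$ times the sum, over the orders of the merges, of the positive integrals of $\mathcal D(u)\prod_a\prod_{y_a<z<L}u_a^z$. It does not depend on $w$.

For $w$ given in unary, the left-hand side of \eqref{limit} can be computed from polynomially many values of $W$. By antisymmetry we may take $w_1>\dots>w_f$. Restrict $\mathcal R$ to the plane $g_i=Zw_i+h$. Although there are exponentially many subsets, their sums take only polynomially many values. By \eqref{terms}, a common denominator on this plane is
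\[
Q(Z,h)=\prod_{i=1}^f\prod_{z=1}^{L+n}(Zw_i+h+z)\ \prod_{|s|\leq\sum|w_i|}\ \prod_{j=0}^f\ \prod_{c=1}^{c_*}(Zs+jh+c).
\]
Its degree $D$ is polynomially bounded, and $Q\mathcal R$ is a polynomial of degree at most $D$. Take $Z\in\{1,\dots,D+1\}$, and take $D+1$ consecutive values of $h$ starting at $(D+1)\max|w_i|+1$. At these points $g$ is a decreasing sequence of polynomially bounded positive integers, so $W(g)$ gives $\mathcal R(g)$. Interpolation determines $Q\mathcal R$. Since $Q(Z,0)$ is not the zero polynomial, we obtain $\mathcal R(Zw)$ and the limit.

\subsection{Counting perfect matchings}

We now choose $w$ so that $K(w)$ counts perfect matchings. The encoding follows the classical reduction from matching to number partitioning \cite{GJ}, which is also used in \cite{IPP}. The additional task is to make all terms of \eqref{kdef} contribute equally.

Let $G$ be a bipartite graph with edges $e=1,\dots,d$ and no isolated vertices. Label the vertices on each side by distinct numbers in $\{1,\dots,d\}$. Give each vertex as many \emph{tokens} as its degree, and mark exactly one of them. Number the left tokens $1,\dots,d$, and likewise the right tokens.

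A \emph{distribution} gives every edge one token from each of its endpoints, using all tokens, so that the two tokens of an edge are both marked or both unmarked. The edges with marked tokens form a perfect matching. Each perfect matching arises from $\prod_x(\deg x-1)!$ distributions, where $x$ runs over all vertices.

Put $J_e=\{(e-1)^2+1,\dots,e^2\}$. We define $f=d^2+5d$ vectors in $\Z^{11}$ as follows, where $s=1$ for a marked token and $s=0$ otherwise:
\[
\begin{array}{ll}
\text{left token $j$ of vertex $x$:}&\ee_1+j\ee_7+x\ee_9+s\ee_{11}\quad\text{and}\quad\ee_2-j\ee_7,\\[2pt]
\text{right token $j$ of vertex $x'$:}&\ee_3+j\ee_8+x'\ee_{10}-s\ee_{11}\quad\text{and}\quad\ee_4-j\ee_8,\\[2pt]
\text{filler $j\in\{1,\dots,d^2\}$:}&\ee_5+j\ee_6,\\[2pt]
\text{edge $e=xx'$:}&-\ee_1-\ee_2-\ee_3-\ee_4-\sum_{j\in J_e}(\ee_5+j\ee_6)-x\ee_9-x'\ee_{10}.
\end{array}
\]

Suppose these vectors are split into $d$ non-empty groups, each with sum zero. The first five coordinates force every group to contain an edge vector, and hence exactly one. The group of $e$ then contains one token vector of each of the four kinds and $2e-1$ fillers, so it has size $k_e$. By the sixth coordinate and induction on $e$, its fillers are $J_e$: among the labels not yet used, this is the unique set of that size with minimal sum. Coordinates 7 and 8 keep the two vectors of each token together. Coordinates 9, 10 and 11 impose the conditions of a distribution. Conversely, each distribution gives such a splitting.

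Let $B=4d^4+1$ and $M\geq B^{11}$. Encode a vector $\zeta$ by the integer
\[
w=\sum_{c=1}^{11}\zeta_cB^{c-1}+M\kappa,\qquad\kappa=\zeta_1+2\zeta_2+3\zeta_3+4\zeta_4 .
\]
In each coordinate, the absolute values of all the vectors add up to at most $2d^4$. By uniqueness of balanced expansions in base $B$, the $w_i$ are distinct and non-zero, and a subset has sum zero exactly when the corresponding vectors do. The terms of \eqref{kdef} are therefore indexed by the distributions, for every $M\geq B^{11}$. In this range $K(w)$ is a polynomial in $M$.

List each group in the following order: edge vector, fillers in increasing order, and the four kinds of token vector. Two distributions differ by applying one permutation to each of the first two kinds and another to each of the last two. The resulting permutation is even, so all terms have the same sign.

In each group the values of $\kappa$ are $-10,0,\dots,0,1,2,3,4$. The leading coefficient of $\Delta(w_{I_e})$ in $M$ is the product of the non-zero differences of these values, times the Vandermonde determinant of the fillers $J_e$. It is non-zero and depends only on $d$ and $e$, as does the degree. If we number the vectors by their kind and index, the common sign also depends only on $d$. Consequently the coefficient of a known power of $M$ in $K(w)$ equals
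\begin{equation}\label{pm}
\boxed{\ C_d'\prod_x(\deg x-1)!\ \cdot\ \#\{\text{perfect matchings of }G\},\qquad C_d'\neq0,\ }
\end{equation}
where $C_d'$ depends only on $d$.

All $w_i$ are polynomially bounded for the values of $M$ needed to interpolate. By \eqref{limit}, an oracle for $W$ gives $C_d$ times \eqref{pm}. Running the same procedure on $d$ disjoint edges gives $C_dC_d'$, which we divide out. This proves that $W$ is \#P-hard.

\section{Bethe wave functions and independent sets}\label{secbethe}

We now prove Theorem \ref{wave}. In \eqref{bethe}, we say that $\pi$ puts the \emph{label} $\pi(i)$ at the \emph{place} $i$. The monomials will be used to select permutations, and the factors $\phi$ to impose a constraint on them.

\subsection{Selecting permutations}

Give each label $j$ a \emph{species} $s(j)\in\{0,1,2\}$. For $1\leq i,j\leq N$ and $0\leq l\leq6$, choose non-negative integers $\alpha_{il}$ and $\beta_{jl}$, polynomially bounded in $N$, with $\alpha_{i6}=N-i$. Define the statistics
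\[
D_l(\pi)=\sum_i\alpha_{il}\,\beta_{\pi(i)l}.
\]
Put $B=1+N(1+\max\alpha)(1+\max\beta)$ and
\[
t_j=\sum_{l=0}^6\beta_{jl}B^{7l},\qquad M=1+N^2(1+\max_jt_j),\qquad\nu_i=M\sum_{l=0}^6\alpha_{il}B^l .
\]
These numbers are polynomially bounded. The sequence $\nu$ is strictly decreasing because its leading digit is $N-i$.

Substitute $\xi_j=z_{s(j)}\epsilon^{t_j}$ in \eqref{bethe}. The result is a polynomial in the four variables $z_0,z_1,z_2,\epsilon$, of polynomially bounded degree. An oracle for $\mathcal A_\nu$ gives all its coefficients by interpolation at positive integers.

In the term of $\pi$, the product of the factors $\phi$ has degree less than $M$ in each variable. In the monomial $\prod_i\xi_{\pi(i)}^{\nu_i}$, every exponent is a multiple of $M$, and the exponent of $\epsilon$ is
\[
M\sum_{l,l'=0}^6B^{l+7l'}\sum_i\alpha_{il}\,\beta_{\pi(i)l'} .
\]
The inner sums are less than $B$. So if a monomial in the term of $\pi$ contains $\epsilon^c$, then digit number $8l$ of $\lfloor c/M\rfloor$ in base $B$ is $D_l(\pi)$.

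Let $\omega$ be any function from $\Z^7$ to $\QI$ that is computable in polynomial time on these statistics. In each monomial, reduce the exponents of $z_0,z_1,z_2$ modulo $M$, and replace $\epsilon^c$ by the value of $\omega$ at the seven digits just described. This operation is linear, and it produces the polynomial
\begin{equation}\label{theta}
\boxed{\ \Theta(z)=\sum_{\pi\in S_N}\sgn(\pi)\,\omega\big(D_0(\pi),\dots,D_6(\pi)\big)\prod_{i<j}\phi\big(z_{s(\pi(i))},z_{s(\pi(j))}\big).\ }
\end{equation}

\subsection{Counting independent sets}

Let $G$ be a graph with $d$ edges, vertex set $\mathcal V$, and no isolated vertices. Put $N=4d+|\mathcal V|$. Order the two endpoints of each edge. The $e$th edge $(x,x')$ receives the \emph{block} of places $i+1,\dots,i+4$, where $i=4(e-1)$. The vertex $x$ owns the places $i+1$ and $i+3$, and $x'$ owns $i+2$ and $i+4$. Each vertex also owns one of the last $|\mathcal V|$ places. In every block set $s(i+1)=1$ and $s(i+4)=2$. All other labels have species $0$.

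For each vertex $x$, choose a cyclic permutation $\gamma_x$ of all the places it owns. We require $\gamma_x(i+3)=i+1$ in each block where $x$ is the first endpoint, and $\gamma_x(i+2)=i+4$ in each block where it is the second. The cycle has odd length $2\deg x+1$, so it is an even permutation. Let $\gamma=\prod_x\gamma_x$. The permutations with $\pi(i)\in\{i,\gamma(i)\}$ for all $i$ are exactly
\[
\pi_I=\prod_{x\in I}\gamma_x,\qquad I\subseteq\mathcal V .
\]

To select these permutations, take $\beta_{jl}=j^l$ for $l\leq4$, and define $\alpha_{il}\geq0$ by the identity of polynomials in $j$
\[
(j-i)^2(j-\gamma(i))^2=\sum_{l=0}^4(-1)^l\alpha_{il}\,j^l .
\]
Then $\sum_{l\leq4}(-1)^lD_l(\pi)$ is a sum of squares, and it vanishes exactly when $\pi=\pi_I$ for some $I$. For the last two statistics take $\alpha_{i5}=\alpha_{i6}=N-i$. Let $\beta_{j5}$ and $\beta_{j6}$ be the indicators of $s(j)=1$ and $s(j)=2$. We set $\omega=c_1^{D_5}c_2^{D_6}$ if $\sum_{l\leq4}(-1)^lD_l=0$, and $\omega=0$ otherwise. The constants $c_1,c_2$ are chosen below.

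Under every $\pi_I$, each block holds the species $0,0,1,2$ in some order, and the last $|\mathcal V|$ places hold species $0$. Hence the product of $\phi$ over pairs of places that do not share a block is an explicit non-zero polynomial in $z$, independent of $I$. We divide $\Theta$ by it. Writing $\phi_{ab}=\phi(z_a,z_b)$, the remaining factor for the block of $(x,x')$ is as follows:
\[
\begin{array}{c|c|l}
I\cap\{x,x'\}&\text{species}&\text{factor}\\ \hline
\emptyset&1002&\phi_{00}\,\phi_{12}\,\phi_{10}^2\,\phi_{02}^2\\
\{x\}&0012&\phi_{00}\,\phi_{12}\,\phi_{01}^2\,\phi_{02}^2\\
\{x'\}&1200&\phi_{00}\,\phi_{12}\,\phi_{10}^2\,\phi_{20}^2\\
\{x,x'\}&0210&\phi_{00}\,\phi_{21}\,\phi_{01}\phi_{10}\,\phi_{02}\phi_{20}
\end{array}
\]

Evaluate the quotient at $z_1=1/v$ and $z_2=0$. Then
\[
\phi_{21}=0,\qquad\phi_{12}=\phi_{02}=1,\qquad\phi_{01}=qz_0/v .
\]
Since $q\neq0$, we can fix an integer $z_0$ at which $\phi_{00},\phi_{01},\phi_{10},\phi_{20}$ are all non-zero. We take $c_1=\phi_{01}/\phi_{10}$ and $c_2=\phi_{02}/\phi_{20}$ at this point.

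Relative to the first row of the table, the second lowers $D_5$ by two and the third raises $D_6$ by two. Once $\omega$ is included, the first three rows therefore have equal weight, while the fourth has weight zero. The value of the quotient is the known non-zero term of $I=\emptyset$ times the number of independent sets of $G$. This proves Theorem \ref{wave}.

\section{Application to correlation functions}\label{secapp}

By Appendix \ref{appmom}, we may replace $\mathrm{Corr}(H)$ by the exact computation of $\langle X|H^m|Y\rangle$, with $m$ in unary. In this form the problem is unaffected by reflecting the line or multiplying $H$ by a non-zero constant in $\QI$.

\subsection{Several hopping distances and border strips}

Suppose there are at least two hopping distances, and let $R$ be the largest. After a reflection, $a_R\neq0$. Let $r$ be the largest integer with $a_r\neq0$ that is not divisible by $R$. It exists and satisfies $0<|r|<R$.

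Embed the ladder in $\Z$ by sending site $y$ of the main lane to $R(L-y)$, and site $y$ of the side lane to $R(L-y)+r$. Take $N=Rn$ and $Y=\{-N+1,\dots,0\}$. On the two lanes, $Y$ is the end configuration of \eqref{config}, with the choice of $\Omega$ determined by the sign of $r$. Let $X$ be the start configuration on the two lanes, and let it agree with $Y$ elsewhere. For $m=m(g)$ we have
\begin{equation}\label{displ}
\sum_{x\in X}x-\sum_{y\in Y}y=R(m-d)+rd .
\end{equation}

Expand $\langle X|H^m|Y\rangle$ into products of $m$ terms of \eqref{ham}. The main lane holds $d$ fewer particles in $X$ than in $Y$, so at least $d$ of these terms are hops that leave it. Each such hop has displacement at most $r$. Every other term has displacement at most $R$, an interaction term having displacement zero. By \eqref{displ}, all these bounds are attained. Thus $d$ terms are hops by $r$ out of the main lane, and all the others are hops by $R$. In particular, no particle outside the two lanes moves. Read backwards, the contributing products are exactly the ladder walks, so
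\begin{equation}\label{embed}
\boxed{\ \langle X|H^m|Y\rangle=a_R^{m-d}\,a_r^d\,W(g).\ }
\end{equation}
Together with Section \ref{secladder}, this proves Theorem \ref{wall}.

For Theorem \ref{bst}, take $a_r=a_R=1$ and set all other couplings to zero. A partition $\lambda$ with at most $N$ rows corresponds to the configuration $\{\lambda_i-i+1:1\leq i\leq N\}$. Adding a border strip of size $k$ corresponds to moving one particle $k$ sites to the right; see for example \cite{VG}. The configuration $Y$ is the empty diagram. Since $X$ has no site below $-N+1$, it is a partition $\lambda$, of size $R(m-d)+rd$. The count in Theorem \ref{bst} for this $\lambda$ and $d$ is $\langle X|H^m|Y\rangle=W(g)$. The problem belongs to \#P because a sequence of border strips can be checked in polynomial time. This proves Theorem \ref{bst}.

\subsection{One hopping distance}

Suppose $\ell$ is the only hopping distance, and $v_k=0$ for $k\neq\ell$. Then $H$ is a sum of independent nearest-neighbour chains, one on each residue class modulo $\ell$, and $F_{X;Y}$ factorizes. It suffices to treat $\ell=1$. After reflecting and rescaling we have $a_1=1$, $a_{-1}=q$ and $v_1=v$.

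Translate so that $Y=\{-\nu_1<\dots<-\nu_N\}$ with $\nu_N\geq0$, and write $X=\{x_1<\dots<x_N\}$. Appendix \ref{apptw} gives
\begin{equation}\label{tw}
F_{X;Y}(\tau)=\CT\Big[\Psi(\xi)\prod_i\xi_i^{x_i}e^{\tau(\xi_i^{-1}+q\xi_i)}\Big],
\qquad\Psi(\xi)=\frac{\mathcal A_\nu(\xi)}{\prod_{i<j}\phi(\xi_i,\xi_j)} .
\end{equation}
Here $\Psi$ is expanded as a power series at $\xi=0$, and $\CT$ takes the constant term at each order in $\tau$.

\subsubsection{The determinantal cases}

If $v=0$, then $\Psi=\det[\xi_i^{\nu_k}]$. If $q=0$, then $\Psi=\det[\xi_i^{\nu_k}(1-v\xi_i)^{k-i}]$. In both cases row $i$ depends only on $\xi_i$, so $F_{X;Y}$ is a determinant of constant terms in one variable. These are the determinants of \cite{KM} and \cite{Sch}. Their Taylor coefficients are computable in polynomial time, which proves the first part of Theorem \ref{main}.

\subsubsection{Recovering the wave function}

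Now let $qv\neq0$. We show in three steps that an oracle for the Taylor coefficients of $F_{X;Y}$ evaluates $\mathcal A_\nu$.

\emph{Step 1: sending the particles to infinity.} For $x\geq0$, the one-particle amplitude is
\[
G_x(\tau)=\CT\big[\xi^xe^{\tau(\xi^{-1}+q\xi)}\big]=\sum_{j\geq0}\frac{q^j\tau^{x+2j}}{j!\,(x+j)!}.
\]
It satisfies $(x+1)G_{x+1}=\tau(G_x-qG_{x+2})$. The formal power series $\rho_x=G_{x+1}/G_x$ therefore obeys
\begin{equation}\label{rho}
\rho_x=\frac{\tau}{x+1}\,(1-q\rho_x\rho_{x+1}).
\end{equation}
By induction on $k$, the coefficient of $\tau^k$ in $\rho_x$ is a homogeneous polynomial of degree $k$ in $(x+1)^{-1},\dots,(x+k)^{-1}$. Write $\Psi=\sum_\kappa\Psi_\kappa\xi^\kappa$. For positive $x_i$, equation \eqref{tw} becomes
\[
\frac{F_{X;Y}(\tau)}{\prod_iG_{x_i}(\tau)}=\sum_\kappa\Psi_\kappa\prod_i\rho_{x_i}\rho_{x_i+1}\cdots\rho_{x_i+\kappa_i-1}=:\sum_{k\geq0}r_k(x)\,\tau^k .
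\]
Thus $r_k$ is a homogeneous polynomial of degree $k$ in the quantities $(x_i+c)^{-1}$, with $1\leq c\leq k$. The oracle computes $r_k(x)$ from the Taylor coefficients of order at most $k+\sum_i x_i$.

Let $\Xi(\theta)$ be the power series that solves $\Xi=\theta(1-q\Xi^2)$. Let $\Phi_k(\theta_1,\dots,\theta_N)$ be the homogeneous part of degree $k$ of $\Psi(\Xi(\theta_1),\dots,\Xi(\theta_N))$. Replacing every $(x+c)^{-1}$ by $\theta$ turns \eqref{rho} into the equation for $\Xi(\tau\theta)$. Hence, for integers $0<w_1<\dots<w_N$,
\begin{equation}\label{far}
\boxed{\ \lim_{Z\to\infty}Z^k\,r_k(Zw)=\Phi_k(1/w_1,\dots,1/w_N).\ }
\end{equation}
The product of $r_k(Zw)$ and $\prod_i\prod_{c=1}^k(Zw_i+c)^k$ is a polynomial in $Z$ of degree at most $Nk^2$. Interpolation therefore computes \eqref{far} in polynomial time when $w$ and $k$ are given in unary.

\emph{Step 2: arbitrary arguments.} Let $D$ be a common denominator of $q$ and $v$. The coefficients of $\Phi_k$ are integer polynomials in $q,v$ of degree at most $k$. So
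\[
P_k(w)=D^k\,\Phi_k(1/w_1,\dots,1/w_N)\prod_iw_i^k
\]
is a homogeneous polynomial with Gaussian integer coefficients. These coefficients have polynomially many bits. Indeed, on a polydisc whose radius depends only on $q$ and $v$, we have $|\Xi|\leq1$ and $|\phi-1|\leq1/2$. There $|\Psi|\leq N!\,3^{N^2}$, and Cauchy's estimate applies.

Given any integer vector $w$ in binary and a prime $p$, choose $w_i'\equiv w_i\pmod p$ with $ip<w_i'\leq(i+1)p$. Step 1 computes $P_k(w')$, and hence $P_k(w)$ modulo $p$. Using the first polynomially many primes, the Chinese remainder theorem gives $P_k(w)$. Interpolation along the line $\operatorname{Re}w+s\operatorname{Im}w$ extends this to Gaussian integer vectors, and homogeneity extends it to $\QI^N$. We can therefore evaluate $\Phi_k$ at any point with non-zero coordinates in $\QI$.

\emph{Step 3: undoing the substitution.} The inverse series of $\Xi$ is $\xi/(1-q\xi^2)$. Let $E=\sum_i\nu_i+N(N-1)$, which bounds the degree of $\mathcal A_\nu$. For given positive integers $\xi_1,\dots,\xi_N$ we have
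\[
\sum_{k\leq E}\Phi_k\Big(\frac{s\xi_1}{1-qs^2\xi_1^2},\dots,\frac{s\xi_N}{1-qs^2\xi_N^2}\Big)=\Psi(s\xi)+O(s^{E+1}).
\]
After multiplication by $\prod_i(1-qs^2\xi_i^2)^E$, the left-hand side is a polynomial in $s$ of degree at most $2NE$. Step 2 and interpolation determine it, and hence the expansion of $\Psi(s\xi)$ through order $E$. Multiplying this expansion by $\prod_{i<j}\phi(s\xi_i,s\xi_j)$ and truncating at order $E$ gives the polynomial $\mathcal A_\nu(s\xi)$. We then set $s=1$.

By Theorem \ref{wave}, the case of one hopping distance with $qv\neq0$ is \#P-hard. Together with Theorem \ref{wall}, this completes the proof of Theorem \ref{main}.

\subsection{Random walks, spin chains, and exclusion processes}

We spell out Theorem \ref{main} for three families, always with finite range and couplings in $\QI$.

\emph{LRRW models.} Here $v_k=0$. The correlation functions are computable in polynomial time if there is one hopping distance, and are \#P-hard otherwise. For hermitian $H$ no reflection is needed in \eqref{embed}. In the notation of \cite{VG}, the functions $F_{\lambda;\emptyset}$ are then already hard, with $N$ part of the input. This includes every chain with non-zero first and second neighbour hopping.

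\emph{XXZ chains.} Let the $J_k$ be real and not all zero. On states with $N$ down spins, the hamiltonian
\[
\sum_{x}\sum_{k\geq1}J_k\Big(S^1_xS^1_{x+k}+S^2_xS^2_{x+k}+\Delta\big(S^3_xS^3_{x+k}-\tfrac14\big)\Big)
\]
equals $H-\Delta N\sum_kJ_k$, with $a_{\pm k}=J_k/2$ and $v_k=\Delta J_k$. Its amplitudes are computable in polynomial time if $\Delta=0$ and only one $J_k$ is non-zero. They are \#P-hard otherwise, in particular for the nearest-neighbour Heisenberg chain.

\emph{Exclusion processes.} Suppose a particle jumps by $k$ at rate $a_k\geq0$ whenever the target is empty. The generator is $H-N\sum_ka_k$, with $v_k=a_k+a_{-k}$. The transition probabilities are computable in polynomial time if only one rate is non-zero, in which case the process consists of independent TASEPs. They are \#P-hard as soon as two rates are non-zero. This includes the symmetric and all partially asymmetric simple exclusion processes with rational rates.

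\section{Conclusions}

We classified the complexity of transition amplitudes for finite-range hard-core models whose interactions act at the hopping distances. Within this class, the determinants of Karlin--McGregor and of Sch\"utz cover all the tractable cases, unless every \#P function is computable in polynomial time. Under the same assumption, no efficiently computable formula can replace the fermionic matrix integral for bosonic LRRW models. The dividing line is also different from integrability, since the Heisenberg chain lies on the hard side.

The reductions need exact or exponentially accurate values for general configurations. They do not rule out estimates of inverse-polynomial accuracy, which direct simulation provides for an exclusion process. Nor do they apply to special quantities such as the return amplitude of a domain wall or the distribution of a single particle.

Three cases lie outside our theorems. We have not treated hopping of infinite range, or one hopping distance combined with interactions at other distances. For the nearest-neighbour chain, our proof stores the graph in the initial configuration, so it does not decide whether amplitudes starting from consecutive sites are hard.

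\appendix

\section{Correlation functions and their Taylor coefficients}\label{appmom}

We show that $\mathrm{Corr}(H)$ is polynomial-time equivalent to computing $\langle X|H^m|Y\rangle$ with $m$ in unary, by reductions that keep $X$ and $Y$ fixed.

On $N$ particles, the absolute row and column sums of $H$ are at most $cN$, where $c=\sum|a_k|+\sum|v_k|$. Hence $\|H\|\leq cN$. Let the segment of times have length $\Lambda$, and let $T$ bound $|\tau|$ on it. For $K\geq2cNT$, the Taylor polynomial of $F_{X;Y}$ of degree $K$ has error at most
\[
\varepsilon_K=\frac{2(cNT)^{K+1}}{(K+1)!}
\]
on the segment. Polynomially many Taylor coefficients therefore solve $\mathrm{Corr}(H)$.

Conversely, evaluate $F_{X;Y}$ to within $2^{-b}$ at $K+1$ equally spaced points that span the segment, and interpolate. Every coefficient of the $j$th Lagrange basis polynomial has modulus at most
\[
\frac{(1+T)^K(K/\Lambda)^K}{j!\,(K-j)!}\leq C^K ,
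\]
where $C$ depends only on the segment. We thus obtain $\langle X|H^m|Y\rangle/m!$ to within $(K+1)C^K(2^{-b}+\varepsilon_K)$. Let $D$ be a common denominator of the couplings. If $K$ is a sufficiently large constant multiple of $(N+m)^2$ and $b=K^2$, the error is less than $1/(2D^mm!)$. Since $D^m\langle X|H^m|Y\rangle$ is a Gaussian integer, rounding recovers it exactly.

\section{The Tracy--Widom formula for complex couplings}\label{apptw}

Consider the exclusion process with rate $p>0$ to the right and $q=1-p\geq0$ to the left. Let $X=\{x_1<\dots<x_N\}$ and $Y=\{y_1<\dots<y_N\}$. Theorem 2.1 of \cite{TW} states that the probability of going from $Y$ to $X$ in time $t$ is
\[
\sum_{\sigma\in S_N}\oint\!\cdots\!\oint\ \prod_{\substack{i<j\\ \sigma(i)>\sigma(j)}}\!\!\left(-\frac{p+q\xi_{\sigma(i)}\xi_{\sigma(j)}-\xi_{\sigma(i)}}{p+q\xi_{\sigma(i)}\xi_{\sigma(j)}-\xi_{\sigma(j)}}\right)\prod_i\xi_{\sigma(i)}^{x_i-y_{\sigma(i)}-1}\,e^{t(p\xi_i^{-1}+q\xi_i-1)}\,\frac{d\xi_i}{2\pi\mathrm{i}},
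\]
where the contours are sufficiently small circles around zero.

Put $\phi_p(\xi,\eta)=p+q\xi\eta-v\eta$. In the term of $\sigma$, rename $\xi_{\sigma(i)}$ as $\xi_i$ and set $\pi=\sigma^{-1}$. Removing the factor $e^{-Nt}$ and comparing powers of $t$ gives
\begin{equation}\label{twm}
\langle X|H^m|Y\rangle=\CT\left[\Big(\sum_i(p\xi_i^{-1}+q\xi_i)\Big)^m\sum_{\pi\in S_N}\sgn(\pi)\prod_{i<j}\frac{\phi_p(\xi_{\pi(i)},\xi_{\pi(j)})}{\phi_p(\xi_i,\xi_j)}\prod_i\xi_i^{x_i}\xi_{\pi(i)}^{-y_i}\right]
\end{equation}
for $(a_1,a_{-1},v_1)=(p,q,v)$ with $v=p+q=1$.

Both sides of \eqref{twm} are polynomials in $p^{\pm1},q,v$. Both are multiplied by $c^m$ when all three couplings are multiplied by $c$. Both are multiplied by $c^{\sum x_i-\sum y_i}$ under $(p,q,v)\mapsto(cp,q/c,v)$; on the right this follows by substituting $\xi\mapsto c\,\xi$. These two scalings extend \eqref{twm} to the real open set $p,q>0$, $v>2\sqrt{pq}$. It therefore holds for all complex $p\neq0$, $q$ and $v$. Taking $p=1$ gives \eqref{tw}.

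\end{document}
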